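\documentclass[a4paper,11pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Rolling a die with two coins, row by row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof, by symmetry, of Viglietta's theorem that a fair $n$-sided die can be simulated with $3\lfloor\log_2 n\rfloor+1$ fair coin flips and a single flip of a coin whose probability of heads is $1/n$.
\end{abstract}

A \emph{$p$-coin} shows heads with probability $p$, and tails otherwise. A coin or a die is \emph{fair} if all its sides are equally likely. To \emph{simulate} a fair $n$-sided die is to output a uniformly distributed element of $\{1,\dots,n\}$ that is determined by the results of some independent coin flips.

\begin{proposition}\label{p:rows}
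For $n\geqslant 2$, any finite set with at least $n^2$ elements can be arranged in rows, each of length $n-1$ or $n$.
\end{proposition}
\begin{proof}
Form as many rows of length $n-1$ as possible. There are at least $n$ rows and fewer than $n$ leftover elements, so we can append each leftover element to a different row.
\end{proof}

\begin{theorem}\label{t:main}
Let $n$ be a positive integer. One flip of a $(1/n)$-coin and $j$ flips of a fair coin suffice to simulate a fair $n$-sided die whenever $2^j\geqslant n^2$, and in particular for $j=3\lfloor\log_2 n\rfloor+1$.
\end{theorem}
\begin{proof}
The case $n=1$ is trivial, so let $n\geqslant 2$. Fix an arrangement of the $2^j$ possible sequences of fair flips as in Proposition~\ref{p:rows}, and flip the coins.
\begin{quote}
\emph{Output the position of the observed sequence in its row, unless the row has length $n-1$ and the $(1/n)$-coin shows heads, in which case output $n$.}
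\end{quote}
Given the row, the position is uniform and independent of the $(1/n)$-coin. So, in a row of length $n$, the output is uniform. In a row of length $n-1$, the output is $n$ with probability $1/n$ and the other $n-1$ values are equally likely, so it is uniform again. Being uniform given any row, the output is uniform.

Finally, $k=\lfloor\log_2 n\rfloor$ is at least $1$, hence $2^{3k+1}\geqslant(2^{k+1})^2>n^2$.
\end{proof}

{\small
\paragraph{\small Remarks.} The proof is complete, and needs neither of the following observations. Let $n\geqslant 2$, and write $2^j=q(n-1)+r$ with $0\leqslant r<n-1$. There are $q$ rows and $r$ leftover elements, so the construction works whenever $r\leqslant q$.

First, the rows need not be stored. Read the fair flips as an integer $d\in[0,2^j-1]$, and take as rows blocks of consecutive integers, the $r$ long ones first, each ordered by residue modulo its length. If $d<rn$, we output $1+(d\bmod n)$. Otherwise, we output $n$ on heads and $1+(d\bmod(n-1))$ on tails.

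Second, no simulation with a single flip of the $(1/n)$-coin can use a smaller $j$ than the rows allow. Indeed, each of the $2^j$ outcomes in which that coin shows tails has probability $(n-1)/(n2^j)$, so any simulation assigns at most $q$ of them to each side. Thus $2^j\leqslant qn$, which means $r\leqslant q$. For example, an ordinary die takes exactly four fair flips, because $16=5+5+6$, while no smaller power of $2$ is a sum of fives and sixes.

\paragraph{\small Earlier work.} Viglietta~\cite{V} obtains the bound $3k+1$, with $k=\lfloor\log_2 n\rfloor$, in two stages. He solves $a+b(n-1)=2^{2k+1}$ in bounded integers to simulate a $(2^k/n)$-coin, and then turns that coin into a die by a second algorithm. Each stage is verified by computing its output probabilities.

Feldman, Impagliazzo, Naor, Nisan, Rudich, and Shamir~\cite{F} had already shown that two kinds of coins and $O(\log n)$ flips suffice. We could not consult their full text. As we recall it, they use the same two coins and about $2\log_2 n$ flips, and distribute the outcomes among the sides by dividing $2^j$ by $n-1$. We therefore claim neither the smaller bound in Theorem~\ref{t:main} nor the use of this division as new. A direct count of that kind gives each of $n-1$ sides $q$ outcomes with tails and $r$ with heads, checks that there are enough outcomes of both kinds, adds up their unequal probabilities, and leaves the rest to the last side. Our rule produces the same counts, but its proof never uses them. The simplification offered here is to condition on the row, after which there are no probabilities to add up.

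The ingredients are classical. Proposition~\ref{p:rows} is an easy case of the Frobenius problem for two denominations, which goes back to Sylvester. Passing from $n-1$ equally likely values to $n$ by means of a $(1/n)$-coin is the basic step of reservoir sampling~\cite{R}.
\par}

\end{document}
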